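# Joint Monotonicity in Probabilistic Networks Is PSPACE-Complete, Even for Naive Bayes Networks with Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether one output variable of a probabilistic network is monotone in the evidence is co-NP^PP-complete, and co-NP-complete on polytrees. Monotonicity has also been defined for a set of output variables, with the single-output case taken to be without loss of generality. We show that for a set of outputs, ordered componentwise, the problem is PSPACE-complete. Hardness holds for naive Bayes networks with a three-valued root, binary leaves and one evidence variable, and for polytrees with binary variables. Trees with binary variables and strictly positive tables admit a polynomial-time test, so three values is the threshold for such trees. The underlying theorem concerns the stochastic order itself: with probabilities written in binary, it is PSPACE-complete to decide whether a product distribution on {0,1}^n is dominated by the average of two product distributions.

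## 1 Introduction

A probabilistic network is monotone if higher observations make higher outcomes more likely. Domain experts often require this property, so one would like to verify it before a network is used. For a single output variable, van der Gaag, Bodlaender and Feelders [1] proved that verification is co-NP^PP-complete, and co-NP-complete on polytrees. Later work has aimed to reduce its cost in practice [2]. Kwisthout [3] asked whether giving the problem more freedom raises its complexity, and studied the variant in which the orderings of the values may be chosen.

The definition in [3] contains a second source of freedom. It is first given for a *set* of output variables, by stochastic dominance, and the set is then assumed without loss of generality to be a singleton. Sets of outputs arise naturally. If a worse test result is said to make a patient's complications worse, one means that the expected loss does not fall, for every loss function that increases with the complications. Checking the complications one by one does not establish this.

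We show that this freedom raises the complexity to PSPACE, even in networks where inference is trivial. Our main result is that the comparison

$$P_2\ \preceq\ \tfrac12P_1+\tfrac12P_3$$

of three product distributions on a Boolean cube is PSPACE-complete, where $\preceq$ is stochastic dominance and the probabilities are written in binary. In contrast, two product distributions can be compared coordinate by coordinate. It follows that monotonicity is PSPACE-complete for naive Bayes networks with three classes. In particular, there is no polynomial-time reduction to the single-output problem unless PSPACE = co-NP^PP.

We know of no earlier complexity classification for sets of outputs, or for dominance between mixtures of product distributions. For distributions listed in full, dominance is a tractable transportation problem [4, 5]. When all coordinates are interchangeable, Liggett and Steif [6, Corollary 1.1] showed that a single inequality decides whether a mixture of product distributions dominates a product distribution. The closest hardness results for product distributions are the #P-hardness of total variation distance [7] and of optimal transport [8].

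Our reduction uses an idea of Cardinal et al. [9], who proved that reachability between subset sum solutions under small exchanges is PSPACE-complete even for unary numbers. We need control over cycles among *all* solutions, so we give a separate construction. We then show that such cycles can be detected in the second term of an inclusion–exclusion expansion, and that three product distributions suffice to isolate this term.

Section 2 gives the definitions. Section 3 states the problems and proves the upper bounds. Section 4 contains the combinatorial construction, which is applied to naive Bayes networks in Section 5 and to polytrees in Section 6. Section 7 concludes.

## 2 Preliminaries

Our running example is the *Complications* network of Table 1. A disease has three equally likely types $H$. The children of $H$ are a test result $E$ and two complications $C_1,C_2$.

| | $H=1$ | $H=2$ | $H=3$ |
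|---|---|---|---|
| $\Pr(E=0\mid H)$ | 0.4 | 0.7 | 0.4 |
| $\Pr(C_1=1\mid H)$ | 0.9 | 0.4 | 0.1 |
| $\Pr(C_2=1\mid H)$ | 0.1 | 0.4 | 0.9 |

Table 1: The *Complications* network

### 2.1 Monotonicity of a set of variables

A probabilistic network consists of a directed acyclic graph and an explicit conditional probability table for each node. Table entries are rationals, with numerators and denominators written in binary. The network is a *polytree* if its underlying undirected graph is a tree, and a *tree* if in addition each node has at most one parent. A *naive Bayes network* is a tree in which all other nodes are children of the root.

Following [3], an *interpretation* of a variable is a total order on its values. Binary variables are ordered by $0<1$ unless stated otherwise. Configurations of several variables are ordered componentwise.

A set $U$ of configurations is an *upset* if $x\in U$ and $x\le y$ imply $y\in U$. It is *nontrivial* if it is neither empty nor the whole space. We write ${\uparrow}F$ for the smallest upset containing $F$. We identify points of $\{0,1\}^n$ with subsets of $\{1,\dots,n\}$, and call the greatest point the *top*.

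**Definition 1 (joint monotonicity).** For distributions $\mu,\nu$, write $\mu\preceq\nu$ if $\mu(U)\le\nu(U)$ for every upset $U$. Let $C$ and $E$ be disjoint sets of variables. Then $C$ is *isotone* in $E$ if $\Pr(C\mid e)\preceq\Pr(C\mid e')$ for all configurations $e\le e'$ of positive probability. It is *antitone* if the reverse relation always holds, and *monotone* if it is isotone or antitone.

For a single output this is strong global monotonicity in distribution [1, 3].

In the example, raising $E$ raises the probability of each complication from about 0.453 to 0.480. It lowers the probability of having both from about 0.123 to 0.104. So $C_1$ and $C_2$ are each isotone in $E$, but $\{C_1,C_2\}$ is not monotone.

We will repeatedly use the following way of attaching an evidence variable. Let $Y$ be a set of roots that is uniformly distributed over $M$ configurations. Let $c_y$ be rationals with $\sum_yc_y=0$, and take $\kappa>0$ with $\kappa\max_y|c_y|<\frac12$. Add a binary leaf $E$ with parents $Y$ and $\Pr(E=0\mid y)=\frac12+\kappa c_y$. Then $\Pr(E=0)=\frac12$, and Bayes' rule gives

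$$\Pr(C\mid E=0)-\Pr(C\mid E=1)=\frac{4\kappa}{M}\sum_y c_y\Pr(C\mid y).\tag{1}$$

Table 1 has $c=(-\frac12,1,-\frac12)$ and $\kappa=\frac15$.

### 2.2 Computational complexity

All reductions are polynomial-time many-one reductions. The counting hierarchy, which includes co-NP^PP, is contained in PSPACE.

For the upper bound we use a theorem of Fenner, Gurjar and Thierauf [10]. The existence of a perfect matching in an $N$-vertex bipartite graph is decided by circuits of size $N^{O(\log N)}$ and depth $O(\log^2N)$, whose local structure is computable in polylogarithmic time. Evaluating these circuits depth first takes space polynomial in $\log N$.

For the lower bounds we use a termination problem. A *flip program* has $m\ge1$ bits and a nonempty finite set of instructions. An instruction either halts or is a triple $(i,q_0,q_1)$. The latter reads the value $b$ of bit $i$, replaces it by $1-b$, and passes control to instruction $q_b$. A *state* consists of an instruction and values for all bits. The program is *mortal* if it halts from every state.

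> MORTALITY
> **Instance:** A flip program.
> **Question:** Is the program mortal?

**Lemma 2.** MORTALITY *is PSPACE-hard.*

*Proof.* We use the standard device of a clock. A flip program can test a bit by flipping it twice. It can assign a value to a bit by flipping it once and, if necessary, once more. It can therefore evaluate a Boolean circuit with loop-free code of polynomial size that assigns each scratch bit before using it.

Fix a deterministic polynomial-space decider and an input. Encode configurations by $r$ bits, so that the computation ends in fewer than $2^r$ steps. Take a circuit on $r$-bit strings that maps each configuration to its successor and fixes halting configurations. The program stores an $r$-bit string and an $r$-bit counter, and repeats the following.

- If the counter is below $2^r-1$, apply the circuit to the string and increment the counter.
- Otherwise, if the string is a rejecting configuration, reset it to the initial configuration and reset the counter to zero.
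- Otherwise, halt.

From any state the program reaches the start of the loop or halts. It then halts or resets within $2^r$ iterations. After a reset it halts if the input is accepted, and runs forever if it is rejected. So the program is mortal exactly when the input is accepted. □

## 3 Joint monotonicity variants and their complexity

We study the counterparts, for sets of outputs, of two problems in [3].

> JOINT MONOTONICITY
> **Instance:** A network, an interpretation of each variable, and disjoint sets of variables $C$ and $E$.
> **Question:** Is $C$ monotone in $E$?

> JOINT E-MONOTONICITY
> **Instance:** A network and disjoint sets of variables $C$ and $E$.
> **Question:** Are there interpretations under which $C$ is monotone in $E$?

An upset may take exponential space to write down, so the upper bound cannot be obtained by listing upsets. We use the relation between dominance and transportation [4] instead.

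**Theorem 3.** *Both problems are in PSPACE.*

*Proof.* Interpretations and pairs $e\le e'$ can be enumerated in polynomial space. It therefore suffices to decide $\Pr(C\mid e)\preceq\Pr(C\mid e')$ for two given configurations of positive probability.

Let $\Delta$ be the product of the denominators of all table entries. For a configuration $x$ of $C$, put

$$a(x)=\Delta^2\Pr(x,e)\Pr(e'),\qquad b(x)=\Delta^2\Pr(x,e')\Pr(e).$$

These are integers computable in polynomial space, and they have the same total $N\le\Delta^2$. Form a bipartite graph with $a(x)$ left copies and $b(x)$ right copies of each $x$. Join a left copy of $x$ to a right copy of $y$ when $x\le y$.

By Hall's theorem, there is a perfect matching if and only if $a(F)\le b({\uparrow}F)$ for every set $F$. This is equivalent to $a(U)\le b(U)$ for every upset $U$, which is the required dominance.

Number the vertices on each side in lexicographic order of their configurations. The configuration of a given vertex can be found by accumulating partial sums, so adjacency is computable in polynomial space. Run the algorithm of Section 2.2, recomputing each adjacency when it is requested. Since $\log N$ is polynomial in the input length, this takes polynomial space. □

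On binary trees the problem is easy, by the familiar propagation of qualitative signs [11]. We include the argument to locate the boundary of the hardness results.

**Proposition 4.** JOINT MONOTONICITY *is in P for trees with binary variables and strictly positive tables.*

*Proof.* We test isotonicity; antitonicity is tested by reversing the evidence variables. By transitivity it suffices to raise one evidence variable $E_j$ at a time.

Give an arc $(X,X')$ the sign of $\Pr(X'=1\mid X=1)-\Pr(X'=1\mid X=0)$. This is also the sign of the logarithm of the table's odds ratio. Delete the arcs of sign zero and all other evidence nodes, and consider the component of $E_j$.

Given the other evidence, this component is independent of the remaining variables. Its distribution is proportional to the product of its arc tables and positive single-variable factors. Root it at $E_j$. The resulting conditional tables differ from the original ones only by single-variable factors, so they have the same odds ratios and signs.

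Give each node the product of the signs on its path from $E_j$. The effect of raising $E_j$ on the probability that the node equals 1 is the product of the differences along this path. Hence a negative output node violates isotonicity.

If no output node is negative, interchange the values of every negative node. All arcs become positive and the outputs are unchanged. Sample down the tree for $E_j=0$ and for $E_j=1$ with the same uniform random numbers, and use the same sample outside the component. The two samples are ordered, which proves dominance. It therefore suffices to inspect the signs. □

## 4 From programs to upsets

### 4.1 Exchanges between subset sums

Given positive integer weights $w_1,\dots,w_n$ and a target $T$, write $w(x)=\sum_{i\in x}w_i$. Let $\mathcal S=\{x:w(x)=T\}$ be the family of *solutions*. We will construct an instance in which all solutions have the same size $k$. Its *exchange graph* has vertex set $\mathcal S$ and joins $x$ and $y$ when $|x\cup y|=k+2$. Cycles in this graph will correspond to infinite runs of a given flip program.

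*Cells and control.* Give each bit $i$ three *data cells* $(i,1),(i,2),(i,3)$. A label $(c,b)$ will mean "change cell $c$ from $b$ to $1-b$".

The directed graph $G_1$ has a node for each instruction. For each instruction $q=(i,q_0,q_1)$ and each $b\in\{0,1\}$, it has a path of three arcs from $q$ to $q_b$ through two new nodes. The $j$th arc has label $((i,j),b)$. There are no loops, and no two arcs join the same pair of nodes.

Introduce a *tag cell* $t_v$ for each node $v$ of $G_1$. Obtain $G_2$ by replacing each arc $a=(v,v')$ with label $(c,b)$ by the path

$$v\xrightarrow{(c,b)}a'\xrightarrow{(t_{v'},0)}a''\xrightarrow{(t_v,1)}v'.$$

Only instruction nodes have two outgoing arcs. Their two labels are $(c,0)$ and $(c,1)$ for the same cell $c$.

*Positions.* Assign distinct unit vectors $u_c$ to the cells, except that

$$u_{(i,3)}=-u_{(i,1)}-u_{(i,2)}.$$

The vectors $\pm u_c$ are nonzero and pairwise distinct. Put $o(q)=0$ for each instruction $q$. For the two inner nodes of the path for $(q,b)$, let $o$ equal $(1-2b)u_{(i,1)}$ and $(1-2b)(u_{(i,1)}+u_{(i,2)})$, respectively. The nodes of $G_2$ receive the positions

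$$\pi(v)=u_{t_v}+o(v),\qquad \pi(a')=u_{t_v}+o(v'),\qquad \pi(a'')=u_{t_v}+u_{t_{v'}}+o(v').$$

Each position is the sum of a tag part and a data part.

**Lemma 5.** *The map $\pi$ is injective. Moreover, $\pi(s')-\pi(s)=(1-2b)u_c$ if and only if $G_2$ has an arc $s\to s'$ labelled $(c,b)$ or an arc $s'\to s$ labelled $(c,1-b)$.*

*Proof.* Arcs give the stated differences by construction.

A tag part with two tags belongs to just one node $a''$. The nodes with tag part $u_{t_v}$ are $v$ and the nodes $a'$ for the at most two arcs $a$ leaving $v$. Each such $a'$ is adjacent to $v$. If there are two of them, their positions differ by $\pm2u_{(i,1)}$, which is neither zero nor of the form $\pm u_c$. This proves injectivity. It also shows that nodes whose positions differ by $\pm u_c$, for a data cell $c$, are adjacent.

Suppose two positions differ by $\pm u_c$ for a tag cell $c$. One of the nodes is then $a''$ for some $a=(v,v')$. The other has data part $o(v')$ and tag part $u_{t_v}$ or $u_{t_{v'}}$. By injectivity it is $a'$ or $v'$, so again the nodes are adjacent.

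In both cases the difference determines the label, because the vectors $\pm u_c$ are distinct. □

*Items and weights.* Let $N\ge4$ be the number of cells. There are two *cell items* $(c,0),(c,1)$ for each cell $c$, and one *head item* $s$ for each node $s$ of $G_2$. Let $n$ be the number of items. Take a further unit vector $z_c$ for each cell, and let $D$ be the total dimension. Define

$$f(c,b)=z_c+b\,u_c,\qquad f(s)=-\pi(s).$$

Each of these vectors has $\ell_1$-norm at most 4. Extend $f$ additively to sets of items.

Let $K=17D^{15}$. Let $\varphi:\mathbb Z^D\to\mathbb Z$ be the linear map sending the $j$th unit vector to $\sum_{r=0}^{15}(jK)^r$. Then

$$\varphi(y)\ne0\quad\text{whenever }0<\|y\|_1\le16.\tag{2}$$

Indeed, such a $y$ has at most 16 nonzero entries. By the Vandermonde determinant, the moments $m_r=\sum_jy_jj^r$ for $0\le r\le15$ are not all zero. Each satisfies $|m_r|<K$. If $\varphi(y)=\sum_rm_rK^r$ were zero, the first nonzero moment would be divisible by $K$, which is impossible.

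Let $x_0$ be the set of all items $(c,0)$. Let $W$ be one plus the sum of $|\varphi(f(\cdot))|$ over all items. Define

$$w(c,b)=\varphi(f(c,b))+W,\qquad w(s)=\varphi(f(s))+(N+1)W,$$

$$T=\varphi(f(x_0))+(2N+1)W,\qquad k=N+1.$$

The weights and $T$ are positive and bounded by a polynomial in the size of the program. Also $n\ge k+3$, and $n$ is linear in the number of bits and instructions.

**Lemma 6.** *The family $\mathcal S$ is nonempty and has the following properties.*

1. *Every solution has $k$ elements.*
2. *The union of two distinct solutions has at least $k+2$ elements, and the union of three has at least $k+3$.*
3. *The exchange graph is a forest if and only if the program is mortal. A cycle of length $\ell$ yields a run that returns to its starting state after between $1$ and $\ell$ steps.*

*Proof.* For every set $x$ we have $|\varphi(f(x))-\varphi(f(x_0))|<W$. Thus $x$ is a solution exactly when $\varphi(f(x))=\varphi(f(x_0))$ and

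$$\#\text{cell items}+(N+1)\cdot\#\text{heads}=2N+1.$$

There are only $2N$ cell items, so this equation says that $x$ has one head and $N$ cell items. This proves 1.

Let $x\ne y$ be solutions with $|x\setminus y|\le2$. By (2), $f(x\setminus y)=f(y\setminus x)$. The coordinates $z_c$ show that each cell item $(c,b)$ of $x\setminus y$ is replaced in $y$ by $(c,1-b)$. If the heads were equal, a signed sum of $u_c$ over one or two distinct cells would vanish, which is impossible. If only the heads differed, $\pi$ would not be injective. Hence

$$y=\bigl(x\setminus\{s,(c,b)\}\bigr)\cup\{s',(c,1-b)\},\qquad \pi(s')-\pi(s)=(1-2b)u_c.$$

In particular $|x\cup y|=k+2$, and this union contains exactly two heads. Three distinct solutions within a set of size $k+2$ would be pairwise adjacent and would have three different heads. This proves 2.

By Lemma 5, every edge of the exchange graph corresponds to an arc of $G_2$. Orient it accordingly. A solution can follow an arc labelled $(c,b)$ only if it contains $(c,b)$ and does not contain $(c,1-b)$. These conditions for $b=0$ and $b=1$ exclude each other. So every solution has at most one outgoing edge, and consequently every cycle is a directed cycle.

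Along such a cycle the head follows a closed walk in $G_2$, which passes through an instruction. Read bit $i$ as 1 when the item $((i,1),1)$ is present, and as 0 otherwise. When the head leaves $q=(i,q_0,q_1)$ along the path for $b$, bit $i$ reads $b$. When it arrives at $q_b$, bit $i$ reads $1-b$ and all other bits are unchanged. The cycle therefore gives a closed run of at most $\ell$ steps. This argument applies to arbitrary solutions, including those that contain both items of some cell or neither.

Conversely, represent a state with instruction $q$ and bits $b_1,\dots,b_m$ by the following items: the head $q$, all items $((i,j),b_i)$, the item $(t_q,1)$, and the items $(t_v,0)$ for $v\ne q$. The image of this set under $f$ is $f(x_0)$, so it is a solution. One step of the program is simulated by nine exchanges, each of which preserves $f$. An infinite run thus gives a directed cycle. Its length is at least nine, as is that of every closed walk in $G_2$. This proves 3. □

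### 4.2 Detecting a cycle by inclusion–exclusion

Put

$$p=2^{-4n-2},\qquad \gamma=p^n,\qquad \delta=2^{-n-1},\qquad A=p^k-(1-\delta)p^{k+2}.$$

Let $R$ be the distribution that includes each item independently with probability $p$. Every point has $R$-probability at least $\gamma$, and $\gamma\le A\le1$. For an upset $V$, define

$$\Phi(V)=A\,|V\cap\mathcal S|-R(V).$$

We write $V^+=\{x:w(x)\ge T\}$. This is a nontrivial upset.

**Lemma 7.** *If $V$ is a nonempty upset and $V\cap\mathcal S$ contains no cycle of the exchange graph, then $\Phi(V)\le-\gamma$. If the exchange graph has a cycle, then some upset $V\subseteq V^+$ has $\Phi(V)\ge\gamma$.*

*Proof.* Let $F\subseteq\mathcal S$ span $e(F)$ edges. The event ${\uparrow}F$ is the union, over $x\in F$, of the events that the random set contains $x$. By Lemma 6, its first three inclusion–exclusion sums satisfy

$$S_1=p^k|F|,\qquad 0\le S_2-p^{k+2}e(F)\le4^np^{k+3},\qquad 0\le S_3\le8^np^{k+3}.$$

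The Bonferroni inequalities give $S_1-S_2\le R({\uparrow}F)\le S_1-S_2+S_3$. Since $8^np=\delta/2$, it follows that

$$A|F|-R({\uparrow}F)=p^{k+2}\bigl(e(F)-|F|+\delta|F|+\xi\bigr),\qquad|\xi|\le\delta/2.\tag{3}$$

For the first assertion, take $F=V\cap\mathcal S$. If $F$ is empty, then $\Phi(V)=-R(V)\le-\gamma$. Otherwise $e(F)\le|F|-1$ and $\delta|F|\le\frac12$. Since ${\uparrow}F\subseteq V$, equation (3) gives $\Phi(V)\le-p^{k+2}/4\le-\gamma$.

For the second assertion, let $F$ be the vertex set of a cycle and let $V={\uparrow}F\subseteq V^+$. Now $e(F)\ge|F|$, so $\Phi(V)\ge p^{k+2}\delta/2\ge p^{k+3}\ge\gamma$. □

## 5 Naive Bayes networks

We first state the comparison that underlies the hardness of naive Bayes networks.

> MIXTURE DOMINANCE
> **Instance:** Product distributions $P_1,P_2,P_3$ on the same Boolean cube, given by rational coordinate probabilities in $(0,1)$, written in binary.
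> **Question:** Is $P_2\preceq\frac12P_1+\frac12P_3$?

Say that a signed measure $\sigma$ on a Boolean cube *encodes* a flip program if:

- its total mass is zero;
- the top has negative mass;
- $\sigma(U)\le0$ holds for all upsets $U$ if and only if the program is mortal.

Suppose the left side of (1) is a positive multiple of such a measure. Then $C$ is not antitone in $E$, and it is monotone exactly when the program is mortal.

The term $A|V\cap\mathcal S|$ in $\Phi$ does not come from a product distribution. We imitate it with two. The first gives mass $A$ to each solution and almost none to heavier sets. The second imposes a large penalty on lighter sets.

Put $\rho=2^{-n-2}\gamma$ and $g(x)=w(x)-T$. Let $Q$ and $Q'$ be the product distributions in which item $i$ has odds $\rho^{w_i}$ and $\rho^{3w_i}$, respectively. With

$$\alpha=A\rho^{-T}\prod_i(1+\rho^{w_i}),\qquad \beta=A\rho^{1-3T}\prod_i(1+\rho^{3w_i}),$$

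we have

$$\alpha Q(x)=A\rho^{g(x)},\qquad \beta Q'(x)=A\rho^{3g(x)+1}.\tag{4}$$

All these numbers have polynomial length, because the weights are polynomially bounded. From $A/\rho\ge2^{n+2}$, $T\ge1$ and $(1+\rho)^n\le2$ we get $2<\alpha<\beta$. Define

$$\Psi=\alpha Q-\beta Q'-R.$$

By (4), the value $\alpha Q(x)-\beta Q'(x)$

- lies in $[0,\rho]$ if $g(x)\ge1$;
- lies in $[A-\rho,A]$ if $g(x)=0$;
- is at most $-2^{n+2}$ if $g(x)\le-1$.

Since $2^n\rho=\gamma/4$, every upset $V$ satisfies

$$\Psi(V)\le\Phi(V)+\gamma/4,\qquad\text{and}\qquad\Psi(V)\ge\Phi(V)-\gamma/4\ \text{ if }V\subseteq V^+.\tag{5}$$

**Lemma 8.** *If the program is mortal, then $\Psi(V)\le-\frac34\gamma$ for every nonempty upset $V$. Otherwise $\Psi(V)\ge\frac34\gamma$ for some nontrivial upset $V$. In both cases the top has $\Psi$-mass at most $-\frac34\gamma$.*

*Proof.* Combine (5) with Lemmas 6 and 7. The last assertion follows because the top by itself is an upset containing no solution. □

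The coefficients in $\Psi$ do not sum to zero. One extra coordinate corrects this and also makes the mixture weights equal. Let $\eta=1/(8\beta)$, write $\mathrm{Ber}(t)$ for a bit that equals 1 with probability $t$, and put

$$P_1=Q'\otimes\mathrm{Ber}(\tfrac14),\qquad P_2=Q\otimes\mathrm{Ber}(\eta\alpha),\qquad P_3=R\otimes\mathrm{Ber}(2\eta).$$

**Theorem 9.** MIXTURE DOMINANCE, JOINT MONOTONICITY *and* JOINT E-MONOTONICITY *are PSPACE-complete. The last two remain so for naive Bayes networks with a uniformly distributed three-valued root, binary leaves, strictly positive tables and a single evidence leaf.*

*Proof.* Let $\sigma=P_2-\frac12P_1-\frac12P_3$. We show that $\sigma$ encodes the program. Its total mass is zero, and

$$\sigma(x,1)=\eta\,\Psi(x).$$

In particular the top has negative mass. For $x\ne\emptyset$ we have $Q(x)\le\rho$, so

$$\sigma(x,0)\le Q(x)-\tfrac12(1-2\eta)R(x)\le\rho-\gamma/4<0.$$

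Let $U$ be a nontrivial upset. It does not contain $(\emptyset,0)$, and $V=\{x:(x,1)\in U\}$ is a nonempty upset. Therefore

$$\sigma(U)\le\eta\,\Psi(V).\tag{6}$$

If the program is mortal, this is negative by Lemma 8. Otherwise Lemma 8 gives an upset $V$ with $\Psi(V)>0$, and the upset $V\times\{1\}$ has positive $\sigma$-mass. Thus $\sigma$ encodes the program, and MIXTURE DOMINANCE is PSPACE-hard by Lemma 2.

Now take a uniform root $H\in\{1,2,3\}$ and $n+1$ output leaves that have distribution $P_h$ given $H=h$. Attach $E$ as in Table 1. By (1),

$$\Pr(C\mid E=0)-\Pr(C\mid E=1)=\tfrac4{15}\,\sigma.$$

This proves hardness of JOINT MONOTONICITY.

Every output is strictly more likely to equal 1 under $E=1$. For an item, the corresponding $\sigma$-mass is at most $\rho-p/2<0$. For the extra coordinate it is $\eta(\alpha-\beta-1)<0$. Interpretations that make $C$ monotone must therefore keep the orders of all outputs or reverse all of them. Reversing all outputs, or reversing $E$, only interchanges isotonicity and antitonicity. Hence the two monotonicity problems have the same answer on this network.

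Membership of the two network problems is Theorem 3. For arbitrary $P_1,P_2,P_3$, the network just described is isotone exactly when $P_2\preceq\frac12P_1+\frac12P_3$. The proof of Theorem 3 decides this in polynomial space. □

The construction also has an unconditional consequence: a counterexample to isotonicity may have no short description as a union of conjunctions of outputs.

**Corollary 10.** *For every $m$ there is a network as in Theorem 9, with $O(m)$ outputs, that is not monotone and in which every upset $U$ with $\Pr(U\mid E=0)>\Pr(U\mid E=1)$ has at least $2^m$ minimal elements.*

*Proof.* Use the program with instructions $q_i=(i,q_1,q_{i+1})$ for $1\le i\le m$, where $q_{m+1}=q_1$. It increments an $m$-bit counter forever. Each closed run has at least $2^m$ steps, so by Lemma 6 each cycle of the exchange graph has at least $2^m$ vertices.

Let $\sigma(U)>0$ and define $V$ as in (6). Then $\Psi(V)>0$. A point outside $V^+$ has $\Psi$-mass at most $-2^{n+2}$, and every point has mass at most 1, so $V\subseteq V^+$. By (5) and Lemma 7, $V$ contains a cycle, and hence at least $2^m$ solutions. Each such solution $x$ is minimal in $V$, because the weights are positive. So $(x,0)$ or $(x,1)$ is minimal in $U$. □

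With more values at the root, hardness persists under two natural restrictions on the tables.

**Corollary 11.** JOINT MONOTONICITY *is PSPACE-complete for naive Bayes networks with a uniform root, binary leaves and a single evidence leaf, under either of the following restrictions.*

1. *The root has four values, and $\Pr(C_i=1\mid H=h)$ is strictly increasing in $h$ for every output $C_i$.*
2. *The number of root values is linear in the number of outputs, and all entries of the leaf tables lie in $[\frac12-\varepsilon,\frac12+\varepsilon]$, for any fixed rational $\varepsilon\in(0,\frac12)$.*

*Proof.* For 1, let $R'$ include each item independently with probability $\tau=\rho^{3\max_iw_i}/\beta$. Put

$$\sigma=(1+\beta-\alpha)R'-\beta Q'+\alpha Q-R.$$

Its total mass is zero. On a nontrivial upset it exceeds $\Psi$ by an amount between $0$ and $\beta n\tau\le\gamma/4$. By Lemma 8 it encodes the program. The probability of each item increases strictly along $R',Q',Q,R$. Assign these distributions to the four root values and apply (1).

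For 2, let $P$ be a product distribution on $r=n+1$ bits, with coordinate probabilities $p_i$. Let $P^{(t)}$ have coordinate probabilities $\frac12+t(p_i-\frac12)$. For each $x$, the value $P^{(t)}(x)$ is a polynomial in $t$ of degree at most $r$. Lagrange interpolation therefore expresses $P=P^{(1)}$ as a linear combination of the distributions $P^{(j\varepsilon/r)}$ for $0\le j\le r$. The coefficients have polynomial length and sum to 1.

Apply this to $P_1,P_2,P_3$. The measure $\sigma$ of Theorem 9 becomes a combination of $3(r+1)$ product distributions with coordinate probabilities in the required interval, and with coefficients summing to zero. Now apply (1) with $\kappa\max_y|c_y|\le\varepsilon$. □

## 6 Binary polytrees

Proposition 4 shows that Theorem 9 needs a three-valued variable, unless P = PSPACE. We now show that binary variables suffice if the evidence node may have several parents.

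> BINARY POLYTREE MONOTONICITY
> **Instance:** A polytree with binary variables, an evidence variable $E$, and a set $C$ of other variables.
> **Question:** Is $C$ monotone in $E$?

Take four uniform binary roots $Z_1,Z_2,Z_3,H$. The $n$ items are children of $H$, with distribution $Q$ when $H=0$ and $R$ when $H=1$. The evidence variable is a child of all four roots. The outputs are the items together with $Z=(Z_1,Z_2,Z_3)$.

By (1), this polytree can realize a positive multiple of any signed measure of total mass zero whose restriction to each layer $Z=z$ is a rational linear combination of $Q$ and $R$. We put measures $\sigma_0,\sigma_1,\sigma_2,\sigma_3$ on the layers $000<100<110<111$, and zero on the other layers.

The measure $\sigma_1=\alpha Q-R$ detects cycles. It gives mass at most $\alpha$ to any set. By (4),

$$\Phi(V)\le\sigma_1(V)\le\Phi(V)+\gamma/4\qquad\text{for upsets }V\subseteq V^+.\tag{7}$$

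The next layer takes over the role of $Q'$. Put

$$\sigma_2(x)=\frac{2\alpha}{\gamma}R(x)-\alpha\rho^{g(x)}.$$

By (4) this is a combination of $Q$ and $R$. It is at least $\alpha$ at each point of $V^+$ and at most $-\alpha$ elsewhere. Writing $\theta=\sigma_2(V^+)>0$, we get

$$\sigma_2(V)\le\theta-\alpha\qquad\text{for every }V\ne V^+.\tag{8}$$

The number $\theta$ is computable in polynomial time, since $Q(V^+)$ and $R(V^+)$ can be found by dynamic programming over the polynomially many partial sums of the weights.

For a rational $b$, define

$$\Lambda_b=bR+\frac{2|b|}{\gamma}(Q-R).$$

This measure has total mass $b$. A nontrivial upset $V$ has $Q(V)-R(V)\le n\rho-\gamma\le-\gamma/2$, and hence

$$\Lambda_b(V)\le bR(V)-|b|\le\min(b,0).\tag{9}$$

Put $\sigma_3=\Lambda_{-\theta-\gamma/2}$. Put $\sigma_0=\Lambda_b$, with $b$ chosen so that the four layers have total mass zero.

**Theorem 12.** BINARY POLYTREE MONOTONICITY *is PSPACE-complete. This holds even when all tables are strictly positive, the evidence variable has four parents, and every other node has at most one.*

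*Proof.* Membership is Theorem 3. For hardness we show that the measure $\sigma$ just constructed encodes the program.

Let $U$ be a nontrivial upset, with sections $V_0\subseteq V_1\subseteq V_2\subseteq V_3$ on the four layers. Then $V_0$ is not the whole cube and $V_3$ is not empty. By (9) and the total mass of $\sigma_3$,

$$\sigma_0(V_0)\le0,\qquad\sigma_3(V_3)\le-\theta-\gamma/2.$$

In particular the top has mass at most $-\gamma/2$.

Suppose the program is mortal. If $V_2\ne V^+$, then (8) gives $\sigma_1(V_1)+\sigma_2(V_2)\le\theta$. If $V_2=V^+$, then $V_1\subseteq V^+$, so $\sigma_1(V_1)\le0$ by (7) and Lemmas 6 and 7. The same bound follows. In either case $\sigma(U)\le-\gamma/2$.

If the program is not mortal, take an upset $V\subseteq V^+$ with $\Phi(V)\ge\gamma$. The nested upsets $\emptyset,V,V^+,\{0,1\}^n$ on the four layers generate an upset $U$ with exactly these sections. By (7),

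$$\sigma(U)\ge\gamma+\theta-\theta-\gamma/2=\gamma/2.\qquad\square$$

On polytrees, the long numbers in the tables can be eliminated.

**Corollary 13.** BINARY POLYTREE MONOTONICITY *is PSPACE-complete for networks with at most 20 parents per node and all table entries in $\{0,\frac12,1\}$.*

*Proof.* In the proof of Theorem 12, the inequalities that determine the answer hold with margin $\gamma/2$. By (1), the margin for the conditional probabilities is $\kappa\gamma/8$, a number of polynomial length.

Round the tables to multiples of $2^{-\ell}$. This changes the joint distribution by at most $(n+5)2^{-\ell}$ in total variation. Since $\Pr(E=0)=\frac12$, a polynomially large $\ell$ preserves the answer.

A bit with an $\ell$-digit dyadic bias can be produced from fair bits by a chain of AND and OR nodes, since these send a bias $t$ to $t/2$ and $(1+t)/2$. For each non-root node of the original network, generate one private bit of this kind per row of its table. Let the node copy the bit selected by its original parents. The result is a binary polytree with the same distribution on the original variables as the rounded network. The largest number of parents is $4+16$. □

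## 7 Conclusion

Table 2 summarizes the complexity of monotonicity in distribution under given interpretations.

| Networks | Outputs | Complexity | Source |
|---|---|---|---|
| Arbitrary | One | co-NP^PP-complete | [1] |
| Polytrees | One | co-NP-complete | [1] |
| Binary trees, positive tables | A set | In P | Proposition 4 |
| Naive Bayes, three-valued root, binary leaves | A set | PSPACE-complete | Theorem 9 |
| Binary polytrees | A set | PSPACE-complete | Theorem 12 |
| Arbitrary | A set | PSPACE-complete | Theorems 3 and 9 |

Table 2: Complexity of monotonicity in distribution

With a single output, the difficulty comes from inference and from the number of evidence configurations. Our hard networks have polynomial-time inference and only two evidence configurations. Their difficulty lies entirely in comparing two distributions, and this comparison is already as hard as the general problem, with or without a choice of interpretations.

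The results concern exact monotonicity. The violations in our constructions are exponentially small, and we have not shown that violations of inverse-polynomial size are hard to detect. The three-class construction also uses probabilities with polynomially many digits. We leave open the complexity of MIXTURE DOMINANCE when numerators and denominators are written in unary.
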